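# Narrow ReLU Teachers Measure Circuit Size: An Invariance Theorem for Data Complexity and Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dziugaite and Roy (2025) measure the complexity of data by the size of the smallest quantized "teacher" network with a given excess risk, and derive scaling laws from it. This measure appears to depend on the architecture. We prove an invariance theorem for binary classification on Boolean inputs, with quantized weights and exact arithmetic. First, for every standard activation and a suitable finite set of weights, every Boolean circuit is computed by a narrow dense network of nearly the same size. Second, every narrow rational piecewise-linear network is computed by a circuit of nearly the same size, although direct evaluation has quadratic cost. Here "nearly" hides factors polynomial in the width (which is at least the input dimension) and polylogarithmic in the size. For these piecewise-linear networks, data complexity is therefore circuit size, on every distribution. Under a geometric prior on depth, they also share their scaling laws. If the circuit size grows as $\varepsilon^{-p}$, the averaged learning curve of the Gibbs posterior on noiseless data has exponent $1/(p+1)$, and a small posterior ensemble on the best possible training set has exponent $1/p$.

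## 1 INTRODUCTION

A recurring observation about neural scaling laws is that a change of architecture tends to shift the learning curve without changing its slope (Hestness et al., 2017). The ratio of depth to width also matters little (Kaplan et al., 2020). This suggests that the exponent measures something about the data alone. What could that be?

Dziugaite and Roy (2025) offer a candidate. Let $\mathcal C(\varepsilon)$ be the parameter count of the smallest quantized network with excess risk $\varepsilon$. They show that a power law for $\mathcal C$ yields a power-law risk bound for Gibbs posteriors. However, $\mathcal C$ is defined relative to one family of dense residual networks, one activation, and one set of weight values. They list the mismatch of architectures and the use of quantization among the severe approximations in their comparison with experiments.

Kolmogorov complexity faces a similar objection and answers it with an invariance theorem. To preserve an exponent, such a theorem needs simulations whose overhead is nearly linear, and there is an obstacle in each direction. A dense network that stores $s$ intermediate values in separate neurons pays $s^2$ parameters per layer, so the usual simulation of $s$ gates can cost $s^3$. Conversely, the activations of a depth-$L$ network with ternary weights can be $L$ bits long, so evaluating it directly costs $L^2$ even at constant width.

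We remove the first obstacle for all standard activations, and the second for narrow networks with rational piecewise-linear activations. Throughout, inputs and labels are Boolean, weights are quantized, and activations are exact real numbers. Statements about exponents ignore factors polynomial in the width and polylogarithmic in the size.

**Prior Work** Teacher-size risk bounds originate with Buzaglo et al. (2024). Theirs and those of Dziugaite and Roy compare a student with teachers that fit inside it. The closest result on changing shape is due to Vardi, Yehudai, and Shamir (2022), who approximate wide ReLU networks by narrow ones with polynomial overhead.

For ReLU, our simulation of circuits combines two classical ideas: storing a stack in a real number (Siegelmann and Sontag, 1995) and evaluating circuits without random access (Pippenger, 1977). To our knowledge, the nearly linear simulation for general activations is new, as is the nearly linear converse. Appendix A discusses other related work.

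### 1.1 Contributions

- In Section 3, we compute any circuit of size $s$ on $d$ inputs by a network of width $d+O(\log s)$ and depth $O(s\log^4 s)$. The activation may be any piecewise-smooth nonpolynomial function in the sense of Definition 2.2. The weights lie in a finite set that depends only on the activation.
- In Section 4, we compute any rational piecewise-linear network of width $w$ and depth $L$, exactly, by a circuit of size $w^{O(1)}L\,\mathrm{polylog}\,L$.
- In Section 5, we deduce that the data complexity of narrow rational piecewise-linear networks is circuit size. No finite-precision model that reuses each parameter at most $\mathrm{poly}(d)$ times has a better exponent.
- In Section 6, we place a geometric prior on depth and obtain an oracle inequality against all circuits. In the piecewise-linear case, we prove matching upper and lower scaling laws for noiseless random data and for curated data.

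## 2 PRELIMINARIES

Let $D$ be a distribution on $\{0,1\}^d\times\{0,1\}$, with $d\ge2$. Write $r(h)$ for the misclassification risk of $h$ and $r^*$ for the Bayes risk. We write $\log$ for the binary logarithm and $t_+$ for $\max(t,0)$.

We use the gated residual networks of Dziugaite and Roy, with equal widths and zero-padded inputs.

**Definition 2.1.** Fix an activation $\sigma$ and a finite *alphabet* $\mathcal Q\subset\mathbb R$. A network of width $w\ge d$ and depth $L\ge1$ computes $f^{(0)}=(x,0,\dots,0)\in\mathbb R^w$ and
$$f^{(l)}=f^{(l-1)}+\beta^{(l)}\sigma\big(\alpha^{(l)}\odot W^{(l)}f^{(l-1)}+b^{(l)}\big),\qquad l=1,\dots,L,$$
where $\beta^{(l)}$ is a scalar. It predicts $1$ if $\langle a,f^{(L)}\rangle+a_0>0$ and $0$ otherwise. All parameters lie in $\mathcal Q$. Its *size* is their number, $\Theta(w^2L)$.

**Definition 2.2.** An activation is *admissible* if it vanishes at $0$, is locally Lipschitz, is $C^2$ outside a finite set, and is not a polynomial. It is *rational piecewise linear* if, in addition, it has finitely many affine pieces, with rational slopes, intercepts, and breakpoints.

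ReLU, leaky ReLU with rational slope, and hard tanh are rational piecewise linear. GELU, SiLU, ELU, tanh, and squared ReLU are admissible.

Circuits consist of two-input NAND gates. The *size* of a circuit is $d$ plus its number of gates.

**Definition 2.3.** Among predictors with $r(h)\le r^*+\varepsilon$, let $\mathcal C_w(\varepsilon)$ be the least size of a network of width $w$, and let $\mathcal S(\varepsilon)$ be the least size of a circuit. Put $\mathcal C(\varepsilon)=\min_w\mathcal C_w(\varepsilon)$.

Constants, including those written $c$, depend only on $\sigma$ and $\mathcal Q$. We write
$$a\lesssim b\quad\text{if}\quad a\le \big(w\log(b+2)\big)^{c}\,b .$$
Circuit size ranges up to about $2^d/d$. For $w=\mathrm{poly}(d)$, the hidden factor is thus subpolynomial in $b$ over an exponentially long range of scales. This is the sense in which we say that two exponents agree.

Given a prior $\pi$ on networks, the *Gibbs posterior* at inverse temperature $\beta$ has density proportional to $\exp(-\beta\cdot\text{empirical risk})$. The following is a simplified form of the oracle inequality that we build on.

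**Theorem 2.4** (Dziugaite and Roy, 2025, Thm. 5.2 and Eq. 29)**.** *For every countably supported prior $\pi$, distribution $D$, sample size $n$, and $\delta\in(0,1)$, there is an inverse temperature such that, with probability at least $1-\delta$, a Gibbs sample $\hat\theta$ satisfies*
$$r(\hat\theta)\le\inf_\theta\Big\{r(\theta)+O\Big(\frac{c_\theta}{n}+\sqrt{\frac{r(\theta)\,c_\theta}{n}}\Big)\Big\},\qquad c_\theta=\log\frac{2}{\delta\,\pi(\theta)}.$$

## 3 FROM CIRCUITS TO NARROW TEACHERS

Our first result says that a dense network loses little by being narrow, whatever its activation. (See Appendix B for the proof.)

**Theorem 3.1.** *For every admissible $\sigma$, there is a finite alphabet $\mathcal Q_\sigma$ with the following properties.*

*(a) Every circuit of size $s$ is computed, on all of $\{0,1\}^d$, by a network over $\mathcal Q_\sigma$ of width $d+O(\log s)$ and depth $O(s\log^4s)$.*

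*(b) If $\sigma$ is rational piecewise linear, then $\mathcal Q_\sigma$ can be taken rational, the width $d+O(1)$, and the depth $O(s\log^2s)$. For ReLU, $\mathcal Q_\sigma=\{-1,0,1\}$ suffices.*

Larger alphabets and widths also suffice, since extra coordinates can be left idle.

A circuit can be evaluated by $O(s\log^2s)$ operations on three stacks, and a piecewise-linear network can keep a stack in a single coordinate. This fails for an activation such as tanh, which is nowhere linear. To avoid corrupting $s$ stored bits, we must keep the coordinate at scale $2^{-\Omega(s)}$. With a fixed alphabet, amplifying it enough to read one bit then takes $\Omega(s)$ layers.

We therefore keep $O(\log s)$ copies of each stack. Copy $j$ lives at scale $2^{-\Theta(2^j)}$ and remains accurate for $2^j$ operations. It is then rebuilt from copy $j+1$ in $O(2^j)$ steps. Each copy has constant amortized cost, and the coarsest can be read directly.

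## 4 FROM NARROW TEACHERS TO CIRCUITS

Theorem 3.1 uses long numbers as memory. A network can also add and compare such numbers in a single layer, so narrow teachers might be polynomially smaller than any circuit. We show that, in the piecewise-linear case, they are not.

The argument applies to a general class of programs. A *step* on $\mathbb Z^k$ of *height* $H\ge2$ evaluates the signs of at most $H$ fixed integer linear forms at its input $v$. From these signs, a circuit of size $(kH)^{O(1)}$ selects an integer matrix $M$, and the step outputs $Mv$. The forms and the rows of $M$ have $\ell_1$ norm at most $H$. Signs take values in $\{-1,0,1\}$.

**Theorem 4.1.** *The composition of any $L$ steps of height $H$, on inputs in $\{0,1\}^k$, is computed exactly by a circuit of size $(kH)^{O(1)}L\log^{O(1)}(2L)$.*

One would like to run the next $t$ steps using only the leading $O(t)$ bits of the state, as in fast versions of Euclid's algorithm (Schönhage, 1971). For a general program this is incorrect. Two coordinates may agree in almost all their bits, and the program may branch on their difference.

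Instead of truncating the state, we replace it by a short vector that no $t$ steps can distinguish from it. Frank and Tardos (1987) construct such vectors in polynomial time. We need nearly linear size. (See Appendix C for the proof.)

**Lemma 4.2.** *There is a circuit of size $k^{O(1)}(n+t)\log^{O(1)}(n+t)$ that maps any $v\in\mathbb Z^k$ with $n$-bit entries to a vector $v'\in\mathbb Z^k$ with $O(k^2t+k^4)$-bit entries such that*
$$\operatorname{sign}\langle a,v'\rangle=\operatorname{sign}\langle a,v\rangle\qquad\text{for all }a\in\mathbb Z^k\text{ with }\|a\|_1\le2^t .$$

*Proof of Theorem 4.1.* For an interval $I$ of steps, let $M_I(v)$ be the product of the matrices selected when $I$ is run from $v$. We compute $M_I(v)$ directly if $|I|=1$. Otherwise, split $I$ into halves $I_1,I_2$ and proceed as follows.

1. Obtain $v'$ from Lemma 4.2, with $t=\lceil|I|\log H\rceil$.
2. Recursively compute $M_1=M_{I_1}(v')$, and then $M_2=M_{I_2}(M_1v')$.
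3. Return $M_2M_1$.

This returns $M_I(v')$, which we claim equals $M_I(v)$. Suppose that the runs from $v$ and $v'$ select the same matrices in their first $i-1$ steps. A form tested in step $i$ is then the same integer linear function of the starting vector in both runs. Its $\ell_1$ norm is at most $H^i\le2^t$, so its sign is the same in both. The claim follows by induction.

The entries of $v'$, $M_1$, $M_2$, and $M_1v'$ have $(kH)^{O(1)}|I|$ bits, however long $v$ is. Every call therefore receives an input whose length is proportional to its own number of steps, up to a factor $(kH)^{O(1)}$. The recursion tree and these bounds on lengths do not depend on the input, so the procedure unrolls into a circuit.

Integer multiplication has circuits of nearly linear size (Schönhage and Strassen, 1971). Each of the $O(\log 2L)$ levels of the recursion thus has total size $(kH)^{O(1)}L\log^{O(1)}(2L)$. Finally, multiply the input by the matrix returned at the root. □

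**Corollary 4.3.** *Let $\sigma$ be rational piecewise linear and $\mathcal Q$ rational. Every network of width $w$ and depth $L$ is computed by a circuit of size $w^{O(1)}L\log^{O(1)}(2L)$.*

*Proof.* Represent $f^{(l)}$ by a vector $v\in\mathbb Z^{w+1}$ that is a positive multiple of $(f^{(l)},1)$. Comparing each preactivation with each breakpoint amounts to evaluating the signs of $O(w)$ linear forms in $v$. Given these signs, the layer is linear in $v$. All coefficients lie in a fixed finite set of rationals. After clearing denominators, each layer is a step of height $O(w)$. The prediction is determined by the sign of one more form. □

## 5 INVARIANCE OF DATA COMPLEXITY

Both simulations preserve the predictor exactly, and hence its risk under every distribution. Theorem 3.1 and Corollary 4.3 give our main result.

**Theorem 5.1.** *Let $\mathcal Q\supseteq\mathcal Q_\sigma$. The following hold for every $D$ and every $\varepsilon\ge0$.*

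*(a) If $\sigma$ is admissible, then $\mathcal C(\varepsilon)=O\big(d^2\,\mathcal S(\varepsilon)\log^6\mathcal S(\varepsilon)\big)$.*

*(b) If $\sigma$ is rational piecewise linear, $\mathcal Q$ is rational, and $w\ge d+c$, then*
$$\mathcal C_w(\varepsilon)\lesssim\mathcal S(\varepsilon)\qquad\text{and}\qquad\mathcal S(\varepsilon)\lesssim\mathcal C_w(\varepsilon).$$

The quantity $\mathcal S$ refers to no activation, alphabet, or shape. It is also a lower bound on the cost of finite-precision models. By a *$b$-bit model*, we mean a fixed graph of scalar operations on $b$-bit numbers, each computable by a circuit of size $b^{O(1)}$. Replacing each operation by its circuit gives the following.

**Corollary 5.2.** *Suppose that a $b$-bit model with $N$ operations has excess risk at most $\varepsilon$. Then $\mathcal C(\varepsilon)\le N\,(bd\log 2N)^{O(1)}$ for every admissible $\sigma$ and every $\mathcal Q\supseteq\mathcal Q_\sigma$.*

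For dense networks, sparse networks, and mixtures of experts, $N$ is proportional to the total parameter count. For convolutional networks, recurrent networks, and Transformers that make one forward pass over at most $d$ positions, it is larger by a factor $O(d^2)$ at most. None of these has a better data complexity exponent than a ternary ReLU network of width $d+O(1)$. Conversely, a circuit is itself a sparse finite-precision network. By part (b), the narrow ReLU exponent is therefore exactly the best exponent among these models.

## 6 SCALING LAWS

We now pass from teachers to learning curves. Fix a width $w$. Let $\pi$ draw the depth $L\ge1$ with probability $2^{-L}$, and then draw all parameters uniformly from $\mathcal Q\supseteq\mathcal Q_\sigma$. A network $\theta$ of depth $L$ has $\log(1/\pi(\theta))=O(w^2L)$.

### 6.1 An oracle inequality against all circuits

Combining Theorems 2.4 and 3.1(a) yields one student that competes with every circuit. (Circuits of size above $n$ give a trivial bound.)

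**Corollary 6.1.** *Let $\sigma$ be admissible, $n\ge2$, and $w\ge d+c\log n$. Put $c_\varepsilon=w^2\mathcal S(\varepsilon)\log^4n+\log(2/\delta)$. For every $D$, there is an inverse temperature such that, with probability at least $1-\delta$,*
$$r(\hat\theta)-r^*\le\inf_{\varepsilon\ge0}\Big\{\varepsilon+O\Big(\frac{c_\varepsilon}{n}+\sqrt{\frac{(r^*+\varepsilon)\,c_\varepsilon}{n}}\Big)\Big\}.$$

### 6.2 Random data

For piecewise-linear students, Section 4 supplies a matching lower bound. Let $\hat\theta_t$ be a Gibbs sample from $t$ examples at inverse temperature $t$, so that each mistake costs a factor $e^{-1}$. Define the averaged learning curve and its circuit counterpart by
$$R_n=\frac1n\sum_{t=0}^{n-1}\mathbb E\,r(\hat\theta_t),\qquad \Psi(n)=\inf_{\varepsilon\ge0}\Big\{r^*+\varepsilon+\frac{\mathcal S(\varepsilon)}n\Big\}.$$

**Theorem 6.2.** *Under the hypotheses of Theorem 5.1(b), for every $D$ and $n\ge2$, with $A=(w\log n)^c$,*
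$$\tfrac12\Psi(An)-\tfrac1n\;\le\;R_n\;\le\;2\,\Psi(n/A).$$

The proof is in Appendix D. If $r^*=0$ and $\mathcal S(\varepsilon)$ is of order $\varepsilon^{-p}$ over the relevant range, then $\Psi(n)$ is of order $n^{-1/(p+1)}$. All of these students then have exponent $1/(p+1)$. This is a statement about each individual distribution, with no worst case taken.

### 6.3 Curated data

Sorscher et al. (2022) ask whether choosing the training data well can defeat a power law. Given a dataset with no conflicting labels, draw $J$ networks independently from $\pi$ conditioned on interpolation, and predict by majority. Take $J$ to be the least odd integer above $8\ln(2/\varepsilon)$. Let $\mathcal N(\varepsilon)$ be the size of the smallest dataset, real or synthetic, for which this vote has expected excess risk at most $\varepsilon$.

**Theorem 6.3.** *Under the hypotheses of Theorem 5.1(b), for every $D$ and $\varepsilon\in(0,1)$,*
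$$\mathcal N(\varepsilon)\lesssim\mathcal S(\varepsilon/2)\qquad\text{and}\qquad\mathcal S(2\varepsilon)\lesssim(\mathcal N(\varepsilon)+1)\log(2/\varepsilon).$$

The proof is also in Appendix D. When $\mathcal S(\varepsilon)$ is of order $\varepsilon^{-p}$, ideal curation gives this learner the exponent $1/p$, with or without label noise. No choice of data does better.

## 7 DISCUSSION AND LIMITATIONS

For narrow rational piecewise-linear networks, one architecture-free function determines how risk scales with model size, with noiseless random data, and with curated data. Our results also strengthen the meaning of a lower bound on $\mathcal C(\varepsilon)$, such as the one for which Dziugaite and Roy give evidence. By Corollary 5.2, it would apply to finite-precision Transformers as well.

The converse has two gaps. First, we do not prove it for smooth activations. Second, its overhead is polynomial in the width. Direct evaluation of a rational piecewise-linear network takes $O(w^2L^2\log w)$ gates, which is nearly linear for shallow teachers of any width. For teachers that are both polynomially wide and polynomially deep, and that need exact arithmetic, neither bound is nearly linear. We therefore do not show that $\min_w\mathcal C_w$ has the same exponent as $\mathcal S$, although the two are within a factor of two in the piecewise-linear case.

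The networks of Theorem 3.1 have quantized weights but rely on high-precision activations. We make no claim that dense networks with rounded activations are universal. Models that reuse their parameters many times, for example by looping, are charged for every use in Corollary 5.2.

Finally, Gibbs sampling is an idealization of training. Architecture may well affect which teachers gradient descent can find.

## A RELATED WORK

**Changing the activation.** Narrow networks with general activations are universal approximators (Kidger and Lyons, 2020), and many activations can replace ReLU at a constant-factor cost in width and depth (Zhang, Lu, and Zhao, 2024). We borrow their device of linearizing the activation at a small scale. Their weights vary with the target accuracy, whereas a teacher-size bound needs a fixed alphabet. Kilian and Siegelmann (1996) simulate Turing machines with a fixed recurrent sigmoidal network, with exponential slowdown.

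**Quantization and teacher size.** Elbrächter et al. (2021) show that quantized networks attain optimal approximation rates on many function classes. Ou and Bölcskei (2024) and Soltanalian (2026) study the exchange of precision for depth. Madhow and Wang (2026) prove teacher-size generalization bounds with continuous weights. Vaintrob and Hänni (2026) relate learnability at infinite width and fixed depth to the existence of small networks, up to polynomial factors.

**Fast exact arithmetic.** Nearly linear algorithms are known for particular piecewise-linear iterations, including Euclid's algorithm (Schönhage, 1971) and those arising from mapping class groups (Bell and Schleimer, 2025). Theorem 4.1 needs no structure beyond small dimension and height. Nearly linear lattice reduction is due to Eisenbrand and Rote (2001) and Novocin, Stehlé, and Villard (2011). We include a proof in circuit form, using a rescaling idea found in Saruchi et al. (2014).

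**Learning curves.** Given our two simulations, Appendix D uses standard arguments: the index of resolvability (Barron and Cover, 1991), and exponential weights and halving (Littlestone and Warmuth, 1994).

## B PROOF OF THEOREM 3.1

### B.1 Stack programs

A *stack program* is a fixed sequence of instructions acting on the $d$ input bits, $O(1)$ work bits, and three initially empty stacks. An instruction pushes a bit, pops a stack into a work bit, or computes the NAND of two work bits.

**Lemma B.1.** *Every circuit of size $s$ is computed by a stack program of length $T=O(s\log^2s)$.*

*Proof.* We first show how to replace a list of at most $m$ bits on top of the main stack by any prescribed list of at most $m$ copies of them. Pop each bit, push it onto an auxiliary stack as many times as it is needed, and move the result back. Then radix sort by destination. Each pass distributes the bits over the two auxiliary stacks by one binary digit of the destination, and moves them back. The two reversals make the pass stable. Destinations do not depend on the input, so this *rearrangement* is a fixed sequence of $O(m\log 2m)$ instructions.

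Order the gates topologically. For an interval $I$ of gates, we construct a routine that finds on top of the main stack the at most $2|I|$ values entering $I$ from outside, and replaces them by the values of all gates in $I$. A single gate takes four instructions. Otherwise, split $I$ into halves $I_1,I_2$.

1. Rearrange so that the values entering $I_1$ lie above those entering $I_2$ from outside $I$. Run the routine for $I_1$.
2. Rearrange so that all values entering $I_2$ lie above the values of the gates of $I_1$. Run the routine for $I_2$.

The cost outside the two recursive calls is $O(|I|\log|I|)$, for a total of $O(s\log^2s)$. Pushing the inputs at the start and extracting the output at the end take $O(s)$ instructions. □

Encode a stack with contents $b_1,b_2,\dots$, top first, by $q=\sum_i3b_i4^{-i}$. Then $q\in[0,\frac14]$ if the top bit is $0$, and $q\in[\frac34,1]$ if it is $1$. The instructions become
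$$\begin{aligned}
\text{push:}\quad&q\leftarrow(q+3b)/4,\\
\text{pop:}\quad&b\leftarrow(4q-1)_+-(4q-2)_+,\qquad q\leftarrow4q-3b,\\
\text{NAND:}\quad&b''\leftarrow1-(b+b'-1)_+ .
\end{aligned}\tag{1}$$

### B.2 Register programs

Call $z$ *regular* if $\sigma$ is $C^2$ near $z$. Fix a regular $z_0$ with $\sigma'(z_0)\ne0$.

A *gadget* is a function $g(y)=\sum_ic_i\sigma(\langle a_i,y\rangle+b_i)$ of at most three variables, with finitely many terms. Gadgets form a vector space containing the constants. Since $\sigma$ is continuous and not a polynomial, they approximate every continuous function uniformly on compact sets (Leshno et al., 1993).

A *register program* is a fixed sequence of assignments, each setting one register to a gadget applied to distinct registers. Initially, $d$ registers hold the input and the others hold $0$.

**Lemma B.2.** *Fix a finite library of gadgets. There is a finite alphabet with the following property. Consider a program with $k$ registers and $T'\ge2$ assignments from the library, whose values stay in $[-2,2]$ on all Boolean inputs. A network of width $k+1$ and depth $O(T'\log T')$ computes its final registers to within $1/10$.*

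*Proof.* Since $\sigma(0)=0$, one layer can add a term $c\,\sigma(\langle a,f\rangle+b)$ to one coordinate and leave the others unchanged. To execute an assignment, we approximately clear a spare coordinate and add the terms of the gadget to it, one at a time. This coordinate then takes over the role of the assigned register, whose old coordinate becomes the spare.

For clearing, two layers implement the map
$$y\mapsto y+\frac{\sigma(z_0-\eta y)-\sigma(z_0)}{\eta\,\sigma'(z_0)} .\tag{2}$$
For a small fixed $\eta>0$, Taylor's theorem bounds its absolute value by $y^2/6$ on $[-3,3]$. After $j$ repetitions, the coordinate is at most $6\cdot2^{-2^j}$ in absolute value.

Let $\Lambda\ge2$ bound the Lipschitz constants of the library on $[-3,3]^3$, in the maximum norm. Each assignment multiplies the largest register error by at most $\Lambda$ and adds at most $6\cdot2^{-2^j}$. For some $j=O(\log T')$, the error thus stays below $6\Lambda^{T'}2^{-2^j}\le1/10$. Inductively, all registers stay in $[-3,3]$ between assignments. Only finitely many weight values are used. □

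### B.3 Piecewise-linear activations

*Proof of Theorem 3.1(b).* Let $z$ be a breakpoint, with left and right slopes $a\ne a'$. For small rational $\eta>0$ and all $|t|\le4$,
$$\sigma(z+\eta t)-\sigma(z)=\eta\big(at+(a'-a)t_+\big).$$
A piece with nonzero slope similarly gives a multiple of $t$. Hence $t$ and $t_+$ agree on $[-4,4]$ with gadgets that have rational coefficients, and such gadgets implement (1) exactly. The map (2), with rational $z_0$ and $\eta$, clears a coordinate exactly in one application. Each instruction therefore takes $O(1)$ layers.

For ReLU with ternary weights, add a coordinate $u$, set to $1$ by the first layer, that stands for the constant $1$. Every register holds $u$ times its nominal value, which is nonnegative. One layer can add or subtract the positive part of a signed sum of registers. This suffices to clear registers, to form integer multiples in $O(1)$ scratch registers, and hence to perform all of (1) except the division by $4$. To divide one register by $4$, double all the others twice, including $u$. One layer performs the doubling $y\leftarrow y+y_+$ on any set of coordinates. Finally, predict $1$ when the output register is positive. □

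### B.4 General activations

**Lemma B.3.** *For admissible $\sigma$, there are gadgets $\ell,m,G$ such that, for $b^*\in\{0,1\}$ and all sufficiently small $|y|$, $|u|$, and $|b-b^*|$,*
$$\ell(y)=y+O(y^2),\qquad m(b,u)=b^*u+O\big(u^2+|u||b-b^*|\big),\qquad G(b)=b^*+O\big((b-b^*)^2\big).$$

*Proof.* Take $\ell(y)=(\sigma(z_0+y)-\sigma(z_0))/\sigma'(z_0)$.

Since $\sigma$ is not affine, there are regular points $z_1,z_2$ with different derivatives. With $z(b)=z_1+b(z_2-z_1)$, take
$$m(b,u)=\frac{\sigma(z(b)+u)-\sigma(z(b))-\sigma(z_1+u)+\sigma(z_1)}{\sigma'(z_2)-\sigma'(z_1)} .$$
Both estimates follow from Taylor's theorem.

For regular $z\ne z'$, consider $g(b)=\sigma(z+(z'-z)b)-\sigma(z'-(z'-z)b)$. It is $C^2$ near $0$ and $1$, satisfies $g'(0)=g'(1)$, and has
$$\big(g(1)-g(0),\ g'(0)\big)=\big(2(\sigma(z')-\sigma(z)),\ (z'-z)(\sigma'(z)+\sigma'(z'))\big).$$
If these vectors span $\mathbb R^2$, a linear combination of two such gadgets and a constant has $G(0)=0$, $G(1)=1$, and $G'(0)=G'(1)=0$, as required.

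Otherwise, the vectors lie on a line through the origin. Dividing by $z'-z$ and letting $z'\to z=z_0$ shows that this line is the diagonal. Then $\varphi(t)=\sigma(t)-\sigma(z_0)-\sigma'(z_0)(t-z_0)$ satisfies $2\varphi(t)=(t-z_0)\varphi'(t)$ at all regular $t$. By continuity, $\varphi(t)/(t-z_0)^2$ is constant on each side of $z_0$. Both constants equal $\sigma''(z_0)/2$. This makes $\sigma$ a polynomial, a contradiction. □

*Proof of Theorem 3.1(a).* We turn the stack program of Lemma B.1 into a register program. Let $k=\lceil\log T\rceil$ and
$$\delta_j=\kappa\,64^{-2^j},\qquad j=0,\dots,k,$$
where $\kappa>0$ is a small constant, depending only on $\sigma$.

*Bits.* Choose $\eta_0\le1/4$ such that $|G(b)-b^*|\le|b-b^*|^2/(2\eta_0)$ whenever $|b-b^*|\le\eta_0$. Then $k+O(1)$ applications of $G$ reduce an error of $\eta_0$ to at most $\delta_k$. We apply this *restoration* to every newly computed bit. By uniform approximation, some gadget computes NAND to within $\eta_0$ on all inputs within $1/4$ of $\{0,1\}^2$.

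*Stacks.* For each stack and each level $j=0,\dots,k$, we keep two registers $y_j,u_j$. With $q$ the true encoding of the stack, we maintain
$$u_j\in[\delta_j,3\delta_j],\qquad e_j:=|y_j/u_j-q|\le16^{-2^j}.\tag{3}$$
The values $u_j$ never depend on the input. In particular, the loops below have fixed lengths.

To initialize level $k$, leave $y_k=0$, set $u_k=\kappa$, and repeat $u_k\leftarrow\ell(u_k/2)$ until $u_k\le3\delta_k$. Each repetition multiplies $u_k$ by a factor in $[1/3,2/3]$. This establishes (3) at level $k$, with $e_k=0$, in $O(T)$ assignments.

*Refreshing.* Number the instructions $t=0,\dots,T-1$. Before instruction $t$, refresh every level $j<k$ such that $2^j$ divides $t$, in decreasing order of $j$. To refresh level $j$, start from $(y_{j+1},u_{j+1})$ and repeatedly apply
$$(y,u)\mapsto(\ell(2y),\ell(2u)),$$
writing into the registers of level $j$, until $u\ge\delta_j$.

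Each application multiplies $u$ by a factor in $[3/2,3]$. While $|y|\le2u$, it changes $y/u$ by $O(u)$. These changes are bounded by a geometric series. The refresh therefore takes $O(2^j)$ assignments and ends with $u_j\in[\delta_j,3\delta_j]$ and
$$e_j\le e_{j+1}+C\delta_j,\tag{4}$$
where $C$ does not depend on $\kappa$.

*Pushing and popping.* To push the bit held in register $b$, set
$$y_j\leftarrow\ell(y_j/4)+\tfrac34m(b,u_j)$$
at every level. To pop, first read the top bit from $(y_0,u_0)$. By (3), this pair lies in one of two fixed disjoint compact sets, according to the top bit. Some gadget therefore returns that bit to within $\eta_0$. Restore it, call the result $b$, and set
$$y_j\leftarrow\ell(4y_j)-3m(b,u_j)$$
at every level. In both cases the error in $b$ is at most $\delta_k\le u_j$. By Lemma B.3 and (1), after enlarging $C$, an update replaces $e_j$ by at most
$$4e_j+C\delta_j.\tag{5}$$

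*The invariant.* We verify (3) by induction on time. Level $j$ undergoes at most $2^j$ updates after its most recent refresh or initialization. By (4) and (5),
$$e_j\le4^{2^j}\big(16^{-2^{j+1}}+2C\delta_j\big)=64^{-2^j}+2C\kappa\,16^{-2^j}\le16^{-2^j},$$
provided that $2C\kappa\le3/4$. This also ensures $|y|\le2u$ throughout.

*Cost.* Level $j<k$ is refreshed $O(T/2^j)$ times, at a cost of $O(2^j)$ each. Every instruction takes a further $O(k)$ assignments. The program thus has $O(T\log T)$ assignments and $d+O(\log T)$ registers. Its values lie in $[-2,2]$, and its library depends only on $\sigma$.

Lemma B.2 gives a network of depth $O(T\log^2T)=O(s\log^4s)$. Thresholding its output register at $1/2$ gives the value of the circuit. □

## C PROOF OF LEMMA 4.2

### C.1 Lattice reduction by small circuits

For a positive definite $k\times k$ matrix $G$, write $G[z]=z^\top Gz$. Define its *defect* $\Delta(G)$ as the least $\kappa$ with $\operatorname{diag}(G)\preceq\kappa G$. A matrix is *unimodular* if it is integral and has determinant $\pm1$. We use three facts.

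- **(F1)** The defect is unchanged by permuting or rescaling coordinates. If $G\preceq G'\preceq\gamma G$, then $\Delta(U^\top GU)$ and $\Delta(U^\top G'U)$ are within a factor $\gamma$ of each other, for every invertible $U$.
- **(F2)** Suppose that the diagonal of $G$ is nondecreasing. Every integer vector $z$ with a nonzero coordinate of index at least $i$ has $G[z]\ge G_{ii}/\Delta(G)$.
- **(F3)** Suppose that $U$ is unimodular, and that $G$ and $G'=U^\top GU$ have nondecreasing diagonals. Then $G'_{ii}\le\Delta(G')\,G_{ii}$.

The first two follow from the definition. For the third, one of the first $i$ standard basis vectors has a nonzero coordinate of index at least $i$ in the basis $U$. Apply (F2) to $G'$ and that vector.

**Lemma C.1.** *Let $k\ge2$ and $K=2^{k^2+2}$. A circuit of size $k^{O(1)}n\log^{O(1)}(2n)$ maps any positive definite integer matrix $G$ with $n$-bit entries to a unimodular $U$ with $\Delta(U^\top GU)\le K$.*

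*Proof.* We describe a procedure with an integer parameter $t\ge1$, for inputs with $\Delta(G)\le2^t$. Since $\det G\ge1$, we may start with $t=O(k(n+\log k))$.

*Step 1: shorten the entries.* Sort the diagonal. Choose integers $0=e_1\le\dots\le e_k$, and put $E=\operatorname{diag}(2^{e_i})$, so that $\tilde G=E^{-1}GE^{-1}$ satisfies
$$1\le\frac{\tilde G_{i+1,i+1}}{\tilde G_{ii}}\le2^{t+2}K\ \text{ for all }i,\qquad\frac{\tilde G_{i+1,i+1}}{\tilde G_{ii}}>2^tK\ \text{ if }e_{i+1}>e_i .$$
This amounts to dividing each excessive ratio by a suitable power of $4$. The condition number of $\tilde G$ is at most $k2^t(2^{t+2}K)^k$. Scaling by a suitable power of two $\rho$, rounding, and adding $kI$ therefore gives a symmetric integer matrix $\hat G$ with $O(k(t+k^2))$-bit entries and
$$\rho\tilde G\preceq\hat G\preceq(1+2^{-t})\rho\tilde G .$$
By (F1), $\Delta(\hat G)\le2^{t+1}$.

*Step 2: reduce $\hat G$.* If $t\le4(k^2+5)$, the entries have $k^{O(1)}$ bits, and we use the polynomial-time algorithm of Lenstra, Lenstra, and Lovász (1982). It returns a unimodular $\hat U$ such that $G'=\hat U^\top\hat G\hat U$ has $\prod_iG'_{ii}\le2^{k(k-1)/2}\det G'$. After rescaling to unit diagonal, $G'$ has trace $k$ and determinant at least $2^{-k(k-1)/2}$. Its largest $k-1$ eigenvalues have product less than $e$. Hence $\Delta(G')\le2^{k^2}$.

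Otherwise, put $h=\lceil t/2\rceil$, $t'=h+k^2+4<t$, and $G_1=2^h\hat G+\operatorname{diag}(\hat G)$. Then
$$\Delta(G_1)\le2^h+1,\qquad 2^h\hat G\preceq G_1\preceq2^{h+2}\cdot2^h\hat G .$$
Call the procedure on $G_1$ with parameter $t'$, obtaining $U_1$. By (F1), $\Delta(U_1^\top\hat GU_1)\le2^{h+2}K=2^{t'}$. Call the procedure on this matrix with parameter $t'$, obtaining $U_2$. Put $\hat U=U_1U_2$.

In either case, passing from $\hat G$ to $\tilde G$ multiplies the resulting defect by at most $1+2^{-t}$, and Step 3 will preserve it. The parameters along a branch of the recursion are distinct positive integers, and $\prod_{t\ge1}(1+2^{-t})<4$. By induction, $\Delta(\hat U^\top\tilde G\hat U)\le4\cdot2^{k^2}=K$.

*Step 3: undo the scaling.* Sort the columns of $\hat U$ by their value under $\tilde G$. Suppose that $e_{i+1}>e_i$. By (F3), the first $i$ columns have value at most $K\tilde G_{ii}$. By (F2), an integer vector with a nonzero coordinate beyond $i$ has value at least $2^{-t}\tilde G_{i+1,i+1}>K\tilde G_{ii}$.

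It follows that $\hat U_{ab}=0$ whenever $e_a>e_b$. Hence $U=E^{-1}\hat UE$ is integral, and so unimodular. Since $U^\top GU=E(\hat U^\top\tilde G\hat U)E$, the defect is unchanged. Return $U$, undoing the initial permutation.

*Size.* By (F3), each column $z$ of $U$ has $\|z\|^2\le2^tG[z]\le2^tK\max_iG_{ii}$. The output of a call is thus longer than its input by only $O(t+k^2)$ bits per entry. Together with Step 1, this shows that a call with parameter $t$ handles integers of $k^{O(1)}t$ bits.

Outside its recursive calls, it uses $k^{O(1)}$ comparisons, shifts, additions, and multiplications, each of nearly linear size. There are $O(\log 2t)$ levels of recursion. Level $j$ has $2^j\le t$ calls, each with parameter at most $t/2^j+2(k^2+5)$. The recursion tree depends only on $t$ and $k$. Summing the sizes proves the lemma. □

### C.2 Preserving signs

*Proof of Lemma 4.2.* We follow Frank and Tardos (1987), with Lemma C.1 in place of ordinary lattice reduction. Let $K$ be its constant in dimension $k+1$, and put $R=(2^{t+1}K)^{k+1}$.

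For $v\ne0$, put $m=\|v\|_\infty$, and consider the form
$$G[q,p]=m^2q^2+R^2\|qv-mp\|_2^2,\qquad(q,p)\in\mathbb Z\times\mathbb Z^k .$$
Its determinant is $m^{2k+2}R^{2k}$. After reduction, the product of its diagonal entries is at most $K^{k+1}\det G$. The shortest reduced basis vector therefore satisfies
$$G[q,p]\le Km^2R^{2k/(k+1)}\le m^2R^2/4^{t+1}.$$
Thus $\|qv-mp\|_\infty\le m/2^{t+1}$ and $|q|\le R$. We cannot have $q=0$, since this would force $p=0$. Changing signs if necessary, $1\le q\le R$, and hence $\|p\|_\infty\le R$.

Put $v_1=v$. Given $v_i\ne0$, obtain $m_i,q_i,p_i$ as above and set $v_{i+1}=q_iv_i-m_ip_i$. Wherever $v_i$ equals $0$ or $\pm m_i$, the entry of $v_{i+1}$ is a multiple of $m_i$ of smaller absolute value, and so is zero. The support shrinks at every stage, and so $v_{k+1}=0$. (Once $v_i=0$, set $p_i=v_{i+1}=0$.)

Let $\|a\|_1\le2^t$. At every stage with $v_i\neq0$,
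$$q_i\langle a,v_i\rangle=m_i\langle a,p_i\rangle+\langle a,v_{i+1}\rangle,\qquad|\langle a,v_{i+1}\rangle|\le m_i/2 .$$
The sign of $\langle a,v\rangle$ is therefore the sign of the first nonzero integer among $\langle a,p_1\rangle,\dots,\langle a,p_k\rangle$, and is zero if they all vanish. Each of these integers is at most $2^tR$ in absolute value. The same rule thus gives the sign of $\langle a,v'\rangle$, where
$$v'=\sum_{i=1}^k(2^{t+1}R)^{k-i}p_i .$$
The entries of $v'$ have $O(k^2t+k^4)$ bits. The construction uses at most $k$ applications of Lemma C.1, to matrices with $O(n+kt+k^3)$-bit entries. □

## D PROOFS OF THE SCALING LAWS

*Proof of Theorem 6.2.* Let $Z_t=\sum_\theta\pi(\theta)e^{-N_t(\theta)}$, where $N_t(\theta)$ counts mistakes on the first $t$ examples. Let $p_t$ be the posterior probability of a mistake on example $t+1$, so that $\mathbb Ep_t=\mathbb E\,r(\hat\theta_t)$.

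With $\lambda=1-1/e$, we have $Z_{t+1}/Z_t=1-\lambda p_t$. For $p\in[0,1]$, we have $\lambda p\le-\ln(1-\lambda p)\le p$. Hence $F=-\mathbb E\ln Z_n$ satisfies
$$F\le nR_n\le F/\lambda\le2F .$$

For the upper bound, $F\le n\,r(\theta)+\ln(1/\pi(\theta))$ for every $\theta$. By Theorem 3.1(b), a circuit of size $s\le n$ is computed by some $\theta$ with $\ln(1/\pi(\theta))\le As$. For $s>n$, the desired bound exceeds $1$. Minimizing over circuits gives $R_n\le2\Psi(n/A)$.

For the lower bound, let $r_L$ be the least risk at depth $L$. Writing $2^{-L}=(2/3)^L(3/4)^L$,
$$\mathbb EZ_n=\sum_\theta\pi(\theta)\big(1-\lambda r(\theta)\big)^n\le\sum_{L\ge1}2^{-L}e^{-\lambda nr_L}\le2\max_L\,(3/4)^Le^{-\lambda nr_L}.$$
Jensen's inequality gives $F\ge-\ln\mathbb EZ_n$, and so
$$R_n\ge\min_L\Big\{\frac{r_L}2+\frac L{4n}\Big\}-\frac1n .$$

If $L\le2n$, Corollary 4.3 gives a circuit of risk $r_L$ and size at most $AL/2$. The term in braces is then at least $\Psi(An)/2$. If $L>2n$, it exceeds $1/2$, while the better of the two constant predictors shows that $\Psi(An)\le1$. □

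*Proof of Theorem 6.3.* By Theorem 3.1(b), there is a network $\theta^*$ with excess risk at most $\varepsilon/2$ and $\log(1/\pi(\theta^*))\lesssim\mathcal S(\varepsilon/2)$. Start with the empty dataset. While there is an input on which a posterior sample disagrees with $\theta^*$ with probability above $1/4$, add that input, labeled by $\theta^*$.

Each addition multiplies the prior probability of interpolation by less than $3/4$. This probability never falls below $\pi(\theta^*)$, so the process stops after $O(\log(1/\pi(\theta^*)))$ additions. By Hoeffding's inequality, the vote then disagrees with $\theta^*$ on any given input with probability at most $e^{-J/8}\le\varepsilon/2$. This proves the first bound.

Conversely, take a dataset of size $N=\mathcal N(\varepsilon)$ that attains the definition. A lookup circuit of size $O(d(N+1))$ interpolates it. By Theorem 3.1(b), the prior probability $I$ of interpolation satisfies $\log(1/I)\lesssim N+1$.

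A posterior sample has depth above $L$ with probability at most $2^{-L}/I$. For $L=\lceil\log(4J/I)\rceil$, all $J$ samples thus have depth at most $L$ with probability at least $3/4$. By Markov's inequality, their vote has excess risk at most $2\varepsilon$ with probability at least $1/2$. Some outcome has both properties. Converting its $J$ networks by Corollary 4.3 and adding a majority circuit proves the second bound. □
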